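# Oracle Recovery Under Bernoulli Random Projection in a Typical Basis: Exponential Mean Square Error Below Redundancy Two

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the oracle receiver for a $K$-sparse signal of length $N\to\infty$ measured by an $M\times N$ Bernoulli matrix, where $M\ge K+2$. The support is fixed, and the sparsity basis is typical: it is drawn once from Haar measure and then held fixed. The error is averaged over the sensing matrices for which the least squares problem has full rank. For Gaussian matrices the mean noise gain is $K/(M-K-1)$ in every basis. For Bernoulli matrices we prove that it is at least $2^{(2K-M)N-O(K\log N)}$ whenever $K/N$ stays away from one. The exponent is sharp if $M<2K$ and $N/M$ exceeds an absolute constant. If $M\log N=o(N)$, the gain is asymptotically the Gaussian value plus an explicit multiple of a Lévy random variable. In that range the Gaussian formula is asymptotically valid exactly when $M\ge 2K+1$. The excess is caused by exponentially rare sensing matrices.**

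***Index Terms*—Oracle receiver, Bernoulli random matrices, mean square error, universality, Lévy distribution**

## I. Introduction

The oracle receiver, which solves least squares on the true support, is the usual benchmark in noisy compressed sensing. Coluccia et al. [4] computed its mean square error for Gaussian sensing matrices. Song, Chen, and Gu [18] added a perturbation of the sensing matrix to that formula. They also gave bounds for Bernoulli matrices and proposed finding a closed form in the Bernoulli case.

The model of [18] allows any orthonormal sparsity basis $\Psi$, as does its Gaussian formula. Its Bernoulli bounds assume $\Psi=I$. This restriction looks technical, since Bernoulli matrices have the restricted isometry property in any fixed basis with high probability [1].

We determine how far the restriction can be removed for a typical basis. The obstruction comes from the following count. About $2^{KN}$ subspaces are spanned by $K$ sign vectors, and one of them comes within about $2^{-KN}$ of annihilating a direction of the signal space. All $M$ rows of the sensing matrix lie in that subspace with probability about $2^{-MN}$. This contributes $2^{(2K-M)N}$ to the mean square error. We make the count rigorous and show that, for long signals, it accounts for the whole discrepancy from the Gaussian case.

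### A. Notations

For a matrix $B$, let $s_1(B)\ge s_2(B)\ge\cdots$ be its singular values and $B^\dagger$ its pseudoinverse. A sign vector is an element of $\{\pm1\}^N$. A bar denotes division by $\sqrt N$, as in $\bar B=B/\sqrt N$. Let $\mathcal W_r$ be the set of $r$-dimensional subspaces spanned by sign vectors.

All limits are as $N\to\infty$, where $K$ and $M$ may depend on $N$ and $3\le K+2\le M\le N$. "With high probability" means with probability tending to one, and $O_P,o_P$ have their usual meanings. Positive constants $C,c$ may change from line to line and may depend on parameters declared fixed.

### B. Problem setup

As in [18], let
$$y=(\sigma_AA+E)x+n,\qquad x=\Psi\theta,\qquad \operatorname{supp}(\theta)=\Omega,\quad|\Omega|=K.$$
Here $A$ is uniform on $\{\pm1\}^{M\times N}$. The entries of $E$ and $n$ are i.i.d. centered Gaussians with variances $\sigma_E^2$ and $\sigma_n^2$, and $A,E,n,\theta$ are independent. With $U=A\Psi_\Omega$, the receiver outputs $\hat x=\sigma_A^{-1}\Psi_\Omega U^\dagger y$.

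Following [18], we condition on the columns of $U$ being independent, and define
$$R_q=R_q(\Psi)=\mathbb E_A\big[\|U^\dagger\|_F^q\ \big|\ \operatorname{rank}U=K\big].$$
Given $x$, the vector $Ex+n$ is white Gaussian noise. Under this conditioning, therefore,
$$\mathrm{mse}_0=\frac{\mathbb E\|x-\hat x\|^2}{\mathbb E\|x\|^2}=R_2\Big(\frac1\eta+\frac1{\mathrm{MSNR}}\Big),\tag{1}$$
where $\eta=\sigma_A^2/\sigma_E^2$ and $\mathrm{MSNR}=\sigma_A^2\,\mathbb E\|x\|^2/\sigma_n^2$. We call $R_2$ the noise gain.

The support $\Omega$ is deterministic and $\Psi$ is Haar distributed. **The probabilities in the results below refer only to $\Psi$**, since $A$ has already been averaged out.

## II. Main Result

Let $\rho=K/(M-K-1)$, the Gaussian noise gain. Let $\kappa_j=\sqrt2\,\Gamma(\frac{j+1}2)/\Gamma(\frac j2)$ be the mean of a $\chi_j$ variable, and put
$$b_{M,K}=\sum_{\substack{m_1+\dots+m_K=M\\ m_i\ge1}}\frac{M!}{m_1!\cdots m_K!}\,\frac1{m_1},\qquad 
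\Lambda=\frac{\pi\kappa_K^2\,b_{M,K}}{2\,(K!)^2}\;2^{(2K-M)(N-1)}.$$

**Proposition 1** (Lower bound). *Fix $q\ge1$ and $\varepsilon>0$, and suppose $K\le(1-\varepsilon)N$. With high probability,*
$$\log_2R_q\ge(qK-M)N-CK\log N.\tag{2}$$

**Proposition 2** (Upper bound). *There is an absolute constant $C_0$ with the following property. Fix $q\ge1$ and suppose $N\ge C_0M$. With high probability,*
$$\log_2R_q\le\max(qK-M,0)\,N+CM\log N.\tag{3}$$
*If also $(M-2K)N\ge C_0M\log N$, then $R_2=O_P(K/M)$.*

**Proposition 3** (Limit law). *Suppose $M\log N=o(N)$. Then*
$$R_2=(1+o_P(1))\,\rho+\Lambda\,\Xi_N,\tag{4}$$
*where $\Xi_N\ge0$ converges in distribution to the Lévy variable $g^{-2}$, $g\sim\mathcal N(0,1)$.*

**Corollary 1.** *Suppose $M\log N=o(N)$.*

1. *If $M\ge2K+1$, then $R_2/\rho\to1$ in probability.*
2. *If $M=2K$, then $\Lambda\ge2^{K-2}$ and $R_2/\rho$ does not tend to one in probability.*
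3. *If $M\le2K-1$, then $R_2\ge2^{N-o(N)}$ with high probability.*

Parts 1 and 3 follow from $\log_2\Lambda=(2K-M)N+O(M\log N)$. For part 2, keep the term $m_1=\dots=m_K=2$ in $b_{2K,K}$, and use $\kappa_K^2\ge2K/\pi$, $\binom{2K}K\ge4^K/(2K)$, and $\rho\le2$.

**Remark 1.** The threshold persists when $K$, $M$, and $N$ are proportional. Suppose $N\ge C_0M$ and $M/K\to\gamma<\infty$. Then (2), (3), and the trivial bound $\|U^\dagger\|_F\ge(MN)^{-1/2}$ give
$$\frac{\log_2R_q}{KN}\to\max(q-\gamma,0)\quad\text{in probability}.$$
Thus every moment of order above the redundancy $\gamma$ explodes. For Gaussian matrices, all moments of order below $M-K+1$ are finite and independent of $N$.

**Remark 2.** The Lévy term comes from matrices $A$ of rank exactly $K$. Requiring $U$ to have independent columns does not exclude them. The proof of Proposition 3 shows that conditioning on $\operatorname{rank}A=M$ removes this term.

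## III. Theoretical Analysis

### A. Preparation

**Lemma 1** (Sign matrices).

(a) *A subspace of dimension $r$ contains at most $2^r$ sign vectors* [15].

(b) *For $m\le N-10N/\log N$ and large $N$, the span of $m$ independent uniform sign vectors contains a sign vector other than these and their negatives with probability at most $e^{-cN}$* [15].

(c) *All singular values of a uniform $m\times N$ sign matrix, $m\le N$, are within $C\sqrt m+t$ of $\sqrt N$ with probability at least $1-2e^{-ct^2}$* [19, Thm. 5.39].

(d) *If $V$ is a fixed subspace of codimension $D$, then $m$ independent uniform sign vectors satisfy $\sum_i\operatorname{dist}(a_i,V)^2\ge mD/2$ with probability at least $1-2e^{-cmD}$* (Hanson–Wright [16]).

(e) *A sign matrix $B$ of rank $r$ has $s_r(\bar B)\ge N^{-r}$. Hence, if $W\not\subset V$ are both spanned by sign vectors, some unit vector of $W$ is at distance at least $N^{-\dim V-1}$ from $V$.*

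For (e), an invertible $r\times r$ submatrix has determinant of modulus at least $1$ and norm at most $r$, so $s_r(B)\ge r^{1-r}$. For the second assertion, append a sign vector of $W\setminus V$ to a sign basis of $V$.

**Lemma 2** (Gaussian decoupling [3, Thm. 1]). *Let $X_1,\dots,X_k$ be standard Gaussian vectors that are jointly Gaussian, with joint covariance having spectrum in $[p_-,p_+]$, $p_->0$. For nonnegative $f_i$,*
$$\prod_i\|f_i(X_i)\|_{L^{p_-}}\le\mathbb E\prod_if_i(X_i)\le\prod_i\|f_i(X_i)\|_{L^{p_+}}.$$

*Passing to a Gaussian matrix.* Write $\Psi_\Omega=G(G^{\mathsf T}G)^{-1/2}$, where $G$ is an $N\times K$ standard Gaussian matrix. Almost surely, $\operatorname{rank}U=\min(K,\operatorname{rank}A)$ for every $A$. When this rank is $K$,
$$U^\dagger=(G^{\mathsf T}G/N)^{1/2}(\bar AG)^\dagger.$$
With high probability the singular values of $G/\sqrt N$ are within $\sqrt{K/N}+o(1)$ of one [19, Cor. 5.35]. Also $\mathbb P(\operatorname{rank}A<K)\le K2^{K-N}$ by Lemma 1(a). It therefore suffices to prove the propositions with $R_q$ replaced by
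$$S_q=\sum_{r=K}^MS_q^{(r)},\qquad S_q^{(r)}=\mathbb E_A\big[\|(\bar AG)^\dagger\|_F^q;\ \operatorname{rank}A=r\big].$$

For a subspace $W$ of dimension $r\ge K$, let the rows of $Q_W$ be an orthonormal basis of $W$, and put $Y_W=\|(Q_WG)^\dagger\|_F$. If $A$ has row space $W$, comparison of Gram matrices gives
$$Y_W/s_1(\bar A)\le\|(\bar AG)^\dagger\|_F\le Y_W/s_r(\bar A).\tag{5}$$
The variable $Y_W^2$ is a sum of $K$ variables, each distributed as $\chi_h^{-2}$ with $h=r-K+1$. In particular, $\mathbb EY_W^2=K/(r-K-1)$ for $r\ge K+2$. Since $\mathbb P(\chi_h\le s)\le s^h$, we also have
$$\mathbb EY_W^\beta\le K^{1+q/2}(1+qN)\qquad\text{for }0<\beta\le\min(q,h-1/N).\tag{6}$$

*The case $\dim W=K$.* Write $G=[G'\ u]$, with last column $u$, and put $H_W=Q_WG'$. Let $\nu_W$ be a unit vector of $W$ orthogonal to the columns of $G'$. Up to sign, it is uniform on the unit sphere of $W$. Define
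$$z_W=\langle\nu_W,u\rangle,\qquad w_W=\big(1+\|H_W^\dagger Q_Wu\|^2\big)^{1/2}.$$
Block inversion of $[H_W\ \ Q_Wu]$ gives
$$Y_W^2=\|H_W^\dagger\|_F^2+w_W^2/z_W^2.\tag{7}$$
Here $z_W$ is standard normal and independent of $w_W$. By Hotelling's formula, $w_W^2-1$ has the law of $\chi_{K-1}^2/\chi_2^2$, with independent numerator and denominator. Thus
$$\mathbb Ew_W^p=\frac{\Gamma(1-\frac p2)\,\Gamma(\frac{K+1}2)}{\Gamma(\frac{K+1-p}2)}\quad(0<p<2),\qquad \mathbb Ew_W=\sqrt{\pi/2}\;\kappa_K.\tag{8}$$
For $K=1$, the matrix $H_W$ is empty and $w_W=1$.

Every nonzero linear functional $\ell$ on $W$ satisfies
$$\mathbb P(|\ell(\nu_W)|\le s)\le C\sqrt K\,s/\|\ell\|.\tag{9}$$
Finally, if a nonnegative variable $d$ satisfies $\mathbb P(d\le s)\le\lambda s$ for all $s>0$, integration gives
$$\mathbb E\min(1/d,1/\tau)\le1+\lambda\log(1/\tau),\qquad0<\tau\le1.\tag{10}$$
If a unit vector of $W$ is at distance at least $\sigma$ from $V$, then (9) shows that (10) applies to $d=\operatorname{dist}(\nu_W,V)$ with $\lambda=C\sqrt K/\sigma$.

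From now on, $T=\binom{2^{N-1}}K$.

### B. Lower Bound

**Lemma 3** (A nearly singular subspace). *If $K\le(1-\varepsilon)N$, then with high probability some $W\in\mathcal W_K$ has $|z_W|\le\tau:=N/T$.*

*Proof.* Let $\mathcal F$ consist of the members of $\mathcal W_K$ that contain exactly $2K$ sign vectors. By Lemma 1(a),(b), the row space of a uniform $K\times N$ sign matrix lies in $\mathcal F$ with probability $1-o(1)$, and conditionally it is uniform there. In particular, $|\mathcal F|\sim T$.

Let $\xi$ count the $W\in\mathcal F$ with $|z_W|\le\tau$. Then $\mathbb E\xi\sim\sqrt{2/\pi}\,N$. By Chebyshev's inequality it suffices to show
$$\mathbb E\,\xi(\xi-1)\le(1+o(1))(\mathbb E\xi)^2.\tag{11}$$

Fix $W\ne W'$. Let $\varphi\in[0,\pi/2]$ be the angle between the lines of $\nu_W$ and $\nu_{W'}$, and let $d=\operatorname{dist}(\nu_W,W')$. Bounding the Gaussian densities gives
$$\mathbb P(|z_W|,|z_{W'}|\le\tau\mid G')\le\frac{2\tau^2}\pi\min\Big(\frac1{\sin\varphi},\frac2\tau\Big).\tag{12}$$

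To estimate $\varphi$, condition on $\nu_W$. First consider the reference law under which the columns of $G'$ are independent standard Gaussians in $\nu_W^\perp$. The columns of $H_{W'}$ then have covariance $I-pp^{\mathsf T}$, where $p=Q_{W'}\nu_W$ and $\|p\|^2=1-d^2$. Their common normal is proportional to $(I-pp^{\mathsf T})^{-1/2}v$, with $v$ uniform on the sphere. Taking the first axis along $p$, we obtain
$$\cot^2\varphi=v_1^2(1-d^2)/d^2,\qquad \mathbb Ev_1^2=1/K.$$

By the Blaschke–Petkantschin formula, the true conditional law has density proportional to $|\det|$ with respect to the reference law. The determinant is that of the $K-1$ columns projected onto $W\cap\nu_W^\perp$. Its modulus is a product of independent variables $\chi_1,\dots,\chi_{K-1}$. Since $\kappa_j\kappa_{j+1}=j$, the density has second moment
$$\prod_{j<K}j/\kappa_j^2=\kappa_K/\kappa_1\le2\sqrt K.$$
Cauchy–Schwarz now gives $\mathbb E[\cot\varphi\mid\nu_W]\le2K^{-1/4}\sqrt{1-d^2}/d$. As $1/\sin\varphi\le1+\cot\varphi$, the expectation of (12) is at most
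$$\frac{2\tau^2}\pi(1+2\Delta),\qquad\Delta=\mathbb E\min\Big(\frac{K^{-1/4}\sqrt{1-d^2}}d,\ \frac1\tau\Big).$$
It remains to show that the average of $\Delta$ over pairs tends to zero. By Lemma 1(e) and (10), every pair has $\Delta\le N^{CK}$. Passing to subsequences, we need only treat two cases.

*Bounded $K$.* By Lemma 1(c), outside a fraction $Ce^{-c\sqrt N}$ of pairs, the $2K$ normalized basis vectors have singular values $1+O(N^{-1/4})$. For these pairs $\sqrt{1-d^2}=O(N^{-1/4})$, so $\Delta=o(1)$. The other pairs contribute at most $CN^{CK}e^{-c\sqrt N}=o(1)$.

*The case $K\to\infty$.* Let $B$ be the sign basis of $W$, with rows $a_i$. By Lemma 1(d), outside a fraction $Ce^{-cKN}$ of pairs,
$$\sum_i\operatorname{dist}(\bar a_i,W')^2\ge\varepsilon K/2.$$
The excluded pairs contribute $o(1)$, and all remaining pairs have $\Delta\le N^C$ by (10). We may therefore also exclude the fraction $Ce^{-cN}$ with $s_1(\bar B)>C$.

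For the pairs that are left, the projection from $W$ to $W'^\perp$ has squared Frobenius norm at least $cK$ and operator norm at most one. It has $j\ge c'K$ singular values that are at least $c'$. The inverse moment of a Beta variable gives $\mathbb Ed^{-2}\le C(K-2)/(j-2)\le C$. Hence $\Delta\le CK^{-1/4}$, which proves (11). ∎

*Proof of Proposition 1.* Take $W$ from Lemma 3 and any $A$ with row space $W$. This matrix has probability $2^{-MN}$, and $s_1(\bar A)\le\sqrt M$. By (5) and (7),
$$S_q\ge2^{-MN}\big(T/(N\sqrt M)\big)^q.$$
Since $T\ge(2^{N-1}/K)^K$, (2) follows. ∎

### C. Upper Bound

We first need an estimate for the rank of a wide sign matrix. The proof combines Odlyzko's bound with a Halász-type argument [9], [8].

**Lemma 4** (Rank). *If $N\ge20M$ and $1\le r\le M$, then $\mathbb P(\operatorname{rank}A=r)\le N^{CM}2^{-(M-r)N}$.*

*Proof.* Let $B$ be a uniform $r\times N$ sign matrix. Let $Z$ be the number of sign vectors in its row space if $\operatorname{rank}B=r$, and zero otherwise. Call an $l\times r$ matrix *spread* if it has four disjoint sets of $l$ columns, each forming an invertible matrix.

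We claim that if $Z>r^32^{5j}$, there is a spread matrix $D$ with $j$ rows such that $DB$ is a sign matrix. Suppose $l<j$ rows have been constructed, with column sets $I_1,\dots,I_4$ and union $I$. Consider sums of a vector in the row space of $D$, a vector supported on $I$, and a vector with at most three nonzero entries. These sums lie in at most $r^3$ subspaces of dimension at most $5l+3$. By Lemma 1(a), some row vector $v$ outside these subspaces makes $vB$ a sign vector.

For each $t$, subtract from $v$ the combination of rows of $D$ that cancels its entries on $I_t$. The remainder has at least four nonzero entries outside $I$. Choose one such position $i_t$ for each $t$, with the four positions distinct. Appending $v$ to $D$ and $i_t$ to $I_t$ preserves invertibility. This proves the claim.

Now fix a rational spread $D$ with $j$ rows, and let $a$ be uniform on $\{\pm1\}^r$. Clear denominators, and let $\phi_t$ be the characteristic function of the part of $Da$ coming from $I_t$. Invertibility gives $\|\phi_t\|_4^4=(3/8)^j$ on the torus, because four independent signs sum to zero with probability $3/8$. By Fourier inversion and Hölder's inequality, every atom of $Da$ has mass at most $(3/8)^j$. Thus $\mathbb P(Da\in\{\pm1\}^j)\le(3/4)^j$.

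Given $r$ linearly independent columns of $B$, there are at most $2^{jr}$ candidates for $D$, all rational. A union bound over the positions of these columns gives
$$\mathbb P(Z>r^32^{5j})\le N^r2^{jr}(3/4)^{j(N-r)}.$$
Since $2^6(3/4)^{19}<1/2$,
$$\mathbb EZ^M\le(32r^3)^M\Big(1+N^r\sum_{j\ge1}\big[2^{6M}(3/4)^{N-M}\big]^j\Big)\le N^{CM}.$$
For $r<M$, choosing $r$ spanning rows gives $\mathbb P(\operatorname{rank}A=r)\le\binom Mr\mathbb E(Z/2^N)^{M-r}$. The case $r=M$ is trivial. ∎

**Lemma 5** (Contribution of a family). *Let $N\ge20M$, $K\le r\le M$, $h=r-K+1$, and $\alpha=\min(1,(h-1/N)/q)$. Let $\mathcal A\subset\mathcal W_r$ be deterministic, with $|\mathcal A|\le\zeta2^{rN}$. With probability at least $1-N^{-2}$, the matrices with row space in $\mathcal A$ contribute to $S_q$ at most*
$$N^{CM}\,\zeta^{1/\alpha-1}\,2^{(\max(r,\,qr/h)-M)N}.$$

*Proof.* Let $S$ be this contribution, and let $p_W$ be the probability that $A$ has row space $W$. By (5), Lemma 1(e), subadditivity of $t^\alpha$, and (6),
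$$\mathbb ES^\alpha\le N^{CM}\sum_{W\in\mathcal A}p_W^\alpha\le N^{CM}|\mathcal A|^{1-\alpha}\,\mathbb P(\operatorname{rank}A=r)^\alpha.$$
Apply Lemma 4 and Markov's inequality, noting that $1/\alpha\le2q$ and $rN/\alpha\le N\max(r,qr/h)+2qr$. ∎

*Proof of Proposition 2.* Apply Lemma 5 with $\zeta=1$ to every rank. Since $r/h\le K$, this gives (3).

Now take $q=2$ and assume the additional hypothesis, so that $M\ge2K+1$. For large $C_0$, Lemma 5 gives $S_2^{(K)}+S_2^{(K+1)}\le1/N$ with high probability. For the remaining ranks we bound the expectation over $G$.

Matrices with $s_M(\bar A)\ge1/2$ contribute at most $4\rho\le12K/M$. The other matrices have total probability at most $2e^{-cN}$. For any $A$ of rank at least $K+2$, restricting to its first $K+2$ singular directions gives
$$\mathbb E_G\|(\bar AG)^\dagger\|_F^2\le K\,s_{K+2}(\bar A)^{-2}.$$

Scan the rows of $\bar A$, and keep a row if it is at distance at least $1/2$ from the span of those already kept. By Lemma 1(d), each row is discarded with conditional probability at most $2e^{-cN}$.

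If at least $K+2$ rows are kept, the Gram matrix of the first $K+2$ has determinant at least $4^{-K-1}$ and trace $K+2$. The arithmetic–geometric mean inequality then gives $s_{K+2}(\bar A)^{-2}\le e\,4^{K+1}$. Otherwise at least $K$ rows are discarded. This has probability at most $(2Ne^{-cN})^K$, and in that case we use Lemma 1(e).

The matrices with $s_M(\bar A)<1/2$ therefore contribute at most
$$K\big[2e^{1-cN}4^{K+1}+N^{2K+4}(2Ne^{-cN})^K\big]\le1/N$$
for large $C_0$ and $N$. Markov's inequality completes the proof. ∎

### D. Limit Law

Assume $M\log N=o(N)$. Put $L=N^M$ and $\delta=(\log L/N)^{1/4}\to0$. Call a quantity *negligible* if it is $o(L^{-j})$ for every fixed $j$.

A list of sign vectors, forming the rows of $B$, is *regular* if $\|\bar B\bar B^{\mathsf T}-I\|\le\delta$ and its span contains no sign vectors other than its members and their negatives. Sublists of regular lists are regular. By Lemma 1(b),(c), a uniform list of $O(M)$ vectors is irregular with negligible probability.

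A subspace, or a tuple of subspaces, is called regular if the concatenation of their sign bases is regular. Let $\mathcal F_0$ be the set of regular members of $\mathcal W_K$. Then $|\mathcal F_0|\sim T$, and for fixed $k$ only a negligible fraction of $\mathcal F_0^k$ is irregular. For a regular tuple, the matrices $Q_{W_i}G$ have joint covariance with spectrum in $[1-3\delta,1+3\delta]$.

**Lemma 6** (Poisson limit). *The points $X_W=\kappa_KT|z_W|/w_W$, $W\in\mathcal F_0$, converge to a unit-rate Poisson process on $(0,\infty)$. Moreover, $\sum_WX_W^{-2}$ converges in distribution to $\frac\pi2g^{-2}$.*

*Proof.* By (8), each $X_W$ has density at most $1/T$, and $v_W=w_W/\mathbb Ew_W$ is bounded in $L^{7/4}$ uniformly in $K$. By interpolation, $\|v_W\|_{L^p}\to1$ uniformly in $K$ as $p\to1$.

Fix a finite union of intervals $J\subset(0,t]$. Call $W$ *active* if $X_W\in J$ and $w_W\le L$. The expected number of points lost through the second condition is at most $t\,\mathbb E[v_W;w_W>L]=o(1)$.

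*1) Regular tuples.* Fix $k$ and a regular tuple $(W_1,\dots,W_k)$. Condition on $G'$ and on the projections of $u$ onto the spaces $W_i\cap\nu_{W_i}^\perp$. This determines the $w_{W_i}$. The vector $(z_{W_i})_{i\le k}$ is then Gaussian, with covariance $I+O(\delta)$ and a mean $\mu$ satisfying $\mathbb E\|\mu\|^2=O(\delta^2)$.

When all $w_{W_i}\le L$, the tuple is active exactly when this vector lies in a certain set. That set has volume $\prod_i2w_{W_i}|J|/(\kappa_KT)$ and lies within $o(1)$ of the origin. The conditional density is at most $(1+o(1))(2\pi)^{-k/2}$ everywhere. It is asymptotic to $(2\pi)^{-k/2}$ on the set when $\|\mu\|^2\le\delta$.

Lemma 2 gives $\mathbb E\prod_iv_{W_i}\to1$ and $\mathbb E\prod_iv_{W_i}^{3/2}=O(1)$. The events $\|\mu\|^2>\delta$ and $\max_iw_{W_i}>L$ have probability $o(1)$, so they contribute $o(1)$ to the first expectation. Uniformly over regular tuples, therefore,
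$$\mathbb P(W_1,\dots,W_k\text{ are active})=(1+o(1))(|J|/T)^k.$$
The number $F_k$ of regular active $k$-tuples thus satisfies $\mathbb EF_k\to|J|^k$.

*2) Irregular extensions.* Let $W\in\mathcal F_0$ differ from every member of a regular $k$-tuple. Put
$$V=W_1+\dots+W_k,\qquad d=\operatorname{dist}\big(\nu_W,\operatorname{span}(\nu_{W_1},\dots,\nu_{W_k})\big).$$
We claim that $\mathbb P(d\le s)\le L^Cs$ for all $s>0$. If $W\not\subset V$, this follows from Lemma 1(e) and (9).

If $W\subset V$, regularity forces the sign basis of $W$ to be drawn from those of the $W_i$. For each $i$ it omits some basis vector $a_i$ of $W_i$. Let $\ell_i$ be the coordinate functional of $\bar a_i$ on $V$. It has norm at most $2$, and its restriction to $W_i$ has norm at least $1$. It vanishes on $W$ and on $W_j$ for $j\ne i$.

Write $\nu_W=\sum_i\beta_i\nu_{W_i}+e$ with $e\in V$ and $\|e\|=d$. Applying $\ell_i$ gives $|\beta_i|\le2d/|\ell_i(\nu_{W_i})|$. Since $1\le d+\sum_i|\beta_i|$,
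$$d\ge\min_i|\ell_i(\nu_{W_i})|/(2k+2).$$
The claim now follows from (9).

An active subspace has $|z|\le\tau:=tL/(\kappa_KT)$. Given $G'$, all $k+1$ subspaces are therefore active with probability at most $(2\tau)^k\min(1,\tau/d)$. By (10), the unconditional probability is at most $L^CT^{-k-1}$.

Let $D_k$ count the irregular $(k+1)$-tuples of distinct active subspaces whose first $k$ members form a regular tuple. Irregular tuples form a negligible fraction of all tuples, so $\mathbb ED_k\to0$.

*3) Factorial moments.* Choose $m\to\infty$ so slowly that $\sum_{j\le2m}\mathbb ED_j\to0$. The event $\mathcal E=\{D_1=\dots=D_m=0\}$ has high probability. On $\mathcal E$, for $k\le m$, the variable $F_k$ is the $k$th falling factorial of the number of active subspaces.

Outside $\mathcal E$ there is an irregular tuple of at most $m+1$ distinct active subspaces. Append its members one at a time to any regular active $k$-tuple, skipping repetitions, until regularity first fails. This injection shows that
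$$F_k\mathbf 1_{\mathcal E^c}\le D_k+\dots+D_{k+m}.$$
Hence $\mathbb E[F_k;\mathcal E]\to|J|^k$ for each $k$, and the number of points in $J$ converges to a Poisson variable of mean $|J|$. The expected number of points in any Borel set is at most its length. Kallenberg's criterion [12, Prop. 16.17] gives convergence of the process.

*4) The sum.* A point falls in $(0,s)$ with probability at most $s$, and $\mathbb E\sum_WX_W^{-2}\mathbf 1_{\{X_W>t\}}\le1/t$. The sum therefore converges in distribution to the corresponding Poisson sum. The Laplace transform of the latter is
$$\exp\Big(-\int_0^\infty(1-e^{-\lambda/x^2})\,dx\Big)=e^{-\sqrt{\pi\lambda}},$$
which is that of $\frac\pi2g^{-2}$. ∎

### E. Proof of Proposition 3

*1) Rank $K$.* Let $W\in\mathcal F_0$ have sign basis $B$. A sign matrix $A$ with row space $W$ consists of the rows of $B$, up to signs, with multiplicities $m_i\ge1$. Then
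$$\|(\bar AG)^\dagger\|_F^2=\sum_im_i^{-1}\|(\bar BG)^{-1}e_i\|^2,$$
where the $e_i$ are the standard basis vectors. Each assignment of rows, with signs left free, has probability $2^{-(N-1)M}$. By symmetry, $W$ contributes
$$2^{-(N-1)M}\,b_{M,K}\,\|(\bar BG)^{-1}\|_F^2=(1+O(\delta))\,2^{-(N-1)M}\,b_{M,K}\,Y_W^2.$$
By (7),
$$\sum_{W\in\mathcal F_0}Y_W^2=\sum_W\|H_W^\dagger\|_F^2+\kappa_K^2T^2\sum_WX_W^{-2}.$$
The first sum on the right consists of at most $KT$ variables with law $\chi_2^{-2}$. Its moment of order $3/4$ is at most $CKT$, so it is $o_P(T^2)$. Since $T\sim2^{(N-1)K}/K!$, Lemma 6 shows that the regular contribution, divided by $\Lambda$, converges in distribution to $g^{-2}$.

To the irregular members of $\mathcal W_K$, apply Lemma 5 with negligible $\zeta$ and $\alpha\le1/2$. Their contribution is $o_P(\Lambda)$, because $\Lambda\ge L^{-C}2^{(2K-M)N}$. Hence $S_2^{(K)}/\Lambda$ converges in distribution to $g^{-2}$.

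*2) Ranks $K<r<M$.* Here $h\ge2$. With high probability, Lemma 5 bounds the total contribution by $L^C2^{-N}=o(\rho)$.

*3) Rank $M$.* By (5) and Lemma 1(e), the irregular matrices contribute in expectation at most $L^2\rho$ times a negligible quantity. For regular $A$ with row space $W$, put $f_A=Y_W^2/\rho$. It remains to show that $\mathbb E_A[f_A;A\text{ regular}]\to1$ in probability.

Each $f_A$ is an average of variables with law $(h-2)/\chi_h^2$, where $h=M-K+1\ge3$. It has mean one and uniformly bounded $L^{5/4}$ norm. For fixed $t\ge1$, put
$$\Phi_t=\mathbb E_A[\min(f_A,t);\ A\text{ regular}].$$
The truncation costs at most $Ct^{-1/4}$ in $L^1$. Two independent copies of $A$ are jointly regular with probability $1-o(1)$, so Lemma 2 gives
$$\mathbb E\Phi_t^2\le t^{6\delta}+o(1)=1+o(1).$$
Consequently $\mathbb E(\Phi_t-1)^2\le Ct^{-1/4}+o(1)$. Letting $t\to\infty$ proves $S_2^{(M)}=(1+o_P(1))\rho$.

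Adding the three contributions and using $R_2/S_2\to1$ in probability gives (4). ∎

## IV. Numerical Results

The table evaluates Proposition 3 for small $K$ and $M$ as $N\to\infty$. Multiplication by $1/\eta+1/\mathrm{MSNR}$ gives $\mathrm{mse}_0$, by (1).

| $K$ | $M$ | Gaussian gain | Bernoulli gain, asymptotically in law |
|---|---|---|---|
| 2 | 4 | $2$ | $2+\frac{25\pi^2}{48}\,g^{-2}$ |
| 3 | 5 | $3$ | $\frac{320}{27}\,2^{N-1}g^{-2}$ |
| 3 | 6 | $3/2$ | $\frac32+\frac{665}{18}\,g^{-2}$ |
| 3 | 7 | $1$ | $1$ |

For $K=2$ and $M=4$, the limiting median gain over bases is about $13.3$, against the Gaussian value $2$. These entries are evaluations of the formula, and no simulation was run. For large $N$, direct Monte Carlo sampling would miss the exponentially rare matrices responsible.

## V. Related Work

The closest works are [4] and [18]. Corollary 1 identifies when their Gaussian formula carries over to Bernoulli matrices in a typical basis, provided $M\log N=o(N)$. Proposition 1 rules out, for $M<2K$, any upper bound on the gain that depends only on $M$ and $K$ and holds for typical bases. Neither statement concerns $\Psi=I$.

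In sketched least squares, Dobriban and Liu [6] proved universality of the limiting error for i.i.d. sketches. Dereziński et al. [5] controlled the expected inverse Gram matrix on an event of high probability. Epperly and Webber [7] give sharp Gaussian formulas and place sign embeddings in the Gaussian universality class experimentally. Our results show that this universality can fail for the full expectation, and they locate the failure.

For $K=1$, minimizing $|z_W|$ is the random number partitioning problem. The second moment method was applied to that problem by Karmarkar et al. [13], and Poisson limits were obtained by Borgs et al. [2]. Lemmas 3 and 6 follow these strategies for subspaces whose dimension may grow. Shmalo [17] studies the least singular value over square row submatrices of a Gaussian matrix with independent rows. Here the $2^{N-1}$ available rows are generated by only $N$ independent vectors.

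Lemma 4 is only a tool. Related rank estimates for square sign matrices appear in [14], [11], and [10].

## VI. Conclusion

For long signals in a typical basis, the mean square error of the Bernoulli oracle receiver has a threshold at redundancy two. When $M\log N=o(N)$, the transition occurs between $M=2K$ and $M=2K+1$, and (4) gives an asymptotic closed form in distribution. We have not proved a matching upper bound for $N<C_0M$. It also remains to decide whether explicit bases, such as the discrete cosine basis, have the same threshold.
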